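# Black-Box Fusion of Compressed Sensing Algorithms That Need More Gaussian Measurements Than Are Available

Claude

*Autonomous unpublished manuscript*

***Abstract*—Fused compressed sensing (CS) algorithms have been observed to succeed with fewer measurements than any participant needs. We determine the extent of this effect in an asymptotic black-box model. A unit-norm signal is observed through $m$ Gaussian measurements and a known memoryless channel, which may be nonlinear. Each of a fixed number of participants is an arbitrary algorithm with one guarantee: from $n_i\ge m$ linear Gaussian measurements with noise variance $s_i$, it attains squared error $D_i$, except with exponentially small probability. The ratios $n_i/m$ converge. We show that an estimate of squared error $D$, computed from a fixed fraction of the same data, however close to one, suffices to run participant $i$ whenever $m\theta(D)>n_iD/(D+s_i)$. Here $\theta$ is an explicit function of the channel. Chaining this step gives a fusion scheme with a bounded number of calls. If the signal dimension is much larger than $m$ and the criterion has no tie, no scheme making subexponentially many calls guarantees a smaller error for all signals and participants with the same specifications. The main tool is an entropy inequality for leave-one-out constructions that needs no continuity or stability.**

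***Index Terms*—Data fusion, Compressed sensing, Black-box reduction, Noise sensitivity, Nonlinear measurements.**

## I. Introduction

Compressed sensing seeks a structured vector $x\in\mathbb R^N$, typically $K$-sparse, from measurements $y=Ax+e$ with $A\in\mathbb R^{m\times N}$. Many recovery algorithms are available [4], and they differ in the number of measurements they need and the noise they tolerate. This motivates fusion. FACS [2] and gFACS [3] merge the supports proposed by several algorithms. The CCCSA framework of Bapat and Chakraborty [1] takes random convex combinations of their estimates.

The experiments in [1] show recovery from fewer measurements than any participant requires. The theorem in [1] does not explain this, since it assumes that every participant already converges on the given matrix. We therefore ask what can be extracted from algorithms whose guarantees all require more measurements than we have.

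The closest earlier results concern particular decoders or denoisers. For the Lasso, the worst-case ratio of squared error to noise variance with $n$ Gaussian rows is $k/(n-k)$, where $k$ is the noiseless recovery threshold [5], [6]. Approximate message passing (AMP) turns a denoiser into a CS algorithm [7], [8]. Its state evolution is proved for Lipschitz denoisers in [9], [10], and discontinuous ones are studied in [11]. Generalized AMP [12] handles nonlinear channels, and [13] uses it to reduce such channels heuristically to a sequence of Bayesian linear problems. Rigorous reductions are known between different norm guarantees [14] and between certain observation channels at a fixed sample size [15].

A denoiser sees only one vector per call, and the analysis of AMP relies on this. A CS algorithm sees a whole matrix. Its output can depend on that matrix arbitrarily, and so can spoil the input prepared for the next participant.

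**Main Contributions :** We assume Gaussian matrices, a known channel, a unit-norm signal, and a fixed number of exponentially reliable participants whose row counts are proportional to, and at least, $m$.

1. *Conversion (Theorem 4.1).* Suppose some estimator attains squared error $D$ from a fixed fraction, less than one, of the data. We convert the $m$ measurements into $n$ linear ones of noise variance $s$, on which every exponentially reliable guarantee still holds with probability tending to one, provided that
$$m\,\theta(D)>n\,\frac{D}{D+s}.\tag{1}$$
For noiseless linear measurements, $\theta\equiv1$.
2. *Fusion (Theorem 4.2).* Participants with different row counts and noise levels can be chained on one data set. The measurement cost is the maximum of the costs of the stages. Using fresh data at each stage would cost their sum.
3. *Optimality (Theorem 4.3).* If $N/m\to\infty$ and there is no tie in (1), the resulting error is the best that subexponentially many black-box calls can guarantee.

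In particular, any exponentially reliable algorithm with noise sensitivity $k/(n-k)$ yields recovery to any fixed accuracy from $(1+\varepsilon)k$ noiseless measurements (Corollary 4.1).

Several ingredients are borrowed. Enlarging a sample and hiding structure by random rotations appear in [16], [17]. Leaving out folds is cross-fitting [18]. The function $\theta$ and the nonlinearity $g$ below come from the output step of generalized AMP [12]. The main new step is Lemma 4.2, whose use of independent copies resembles the counting argument for simultaneous messages in [19].

## II. Notations

Norms are Euclidean or Frobenius. A Gaussian matrix or vector has i.i.d. $\mathcal N(0,1)$ entries unless a variance is given. We write $\mathrm{KL}$ for relative entropy, identifying a random variable with its law, and $I(\cdot\,;\cdot)$ for mutual information. Limits are as $m\to\infty$, with $N=N(m)$ arbitrary unless stated. "With high probability" (w.h.p.) means with probability tending to one.

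The signal satisfies $\|x\|=1$. The matrix $A$ is Gaussian with rows $a_l$, and the observations $y_l\sim W(\cdot\mid\langle a_l,x\rangle)$ are conditionally independent. The channel $W$ is any fixed Markov kernel.

For $D\in(0,1]$, take independent $\omega\sim\mathcal N(0,1-D)$ and $\xi\sim\mathcal N(0,1)$, and let $y\sim W(\cdot\mid\omega+\sqrt D\,\xi)$. Define
$$\theta(D)=\mathbb E\big[(\mathbb E[\xi\mid\omega,y])^2\big].\tag{2}$$
For additive Gaussian noise of variance $\nu\ge0$, this gives $\theta(D)=D/(D+\nu)$.

A participant $\mathrm{Algo}_i$, $1\le i\le L$, is a measurable map, possibly using fresh randomness at each call. It has *specification* $(n_i,s_i,D_i)$ at $x$ if, for some $c>0$ and all large $m$,
$$\mathbb P\big(\|\mathrm{Algo}_i(\Phi,\Phi x+\sqrt{s_i}\,e)-x\|^2>D_i\big)\le e^{-cm},\tag{3}$$
where $\Phi\in\mathbb R^{n_i\times N}$ and the vector $e$ are independent and Gaussian. The numbers $L$, $s_i>0$, $D_i\in[0,1]$ and $\rho_i=\lim n_i/m\in[1,\infty)$ are fixed. Nothing is assumed about other inputs.

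A *black-box scheme* knows $A$, $y$, $W$ and the specifications. It may call the participants adaptively on inputs of its choice.

## III. Proposed Fusion Algorithm

The algorithm is a chain of stages. Each stage uses the preceding estimator $F$ to manufacture an input $(\Phi,q)$ for the next participant.

A stage is given $D\in(0,1]$, $s>0$, a row count $n$ with $n/m\to\rho\in[1,\infty)$, and an estimator $F$ that uses $m'$ measurements, where $\lim m'/m<1$. We assume
$$\theta(D)>\rho\,\frac{D}{D+s}.\tag{4}$$
The following objects are chosen independently of $m$, $N$ and $x$.

*Nonlinearity.* In the model (2), bounded functions of $(y,\omega)$ that are uniformly Lipschitz in $\omega$ are dense in $L^2$. Approximate $\mathbb E[\xi\mid\omega,y]$ by such a function, subtract a multiple of $\omega$, and rescale. This gives $g(y,\omega)$, uniformly Lipschitz in $\omega$ with $g(y,0)$ bounded, such that
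$$\mathbb E[g\omega]=0,\qquad \mathbb E[g\xi]=\mathbb E[g^2]=\theta_1,\tag{5}$$
where $\theta_1\le1$ is as close to $\theta(D)$ as desired.

*Constants.* By (4), we can choose $\theta_1$ and an integer $B\ge2$ with
$$\frac{B-1}{B+1}>\lim\frac{m'}m,\qquad \vartheta:=\frac{\theta_1B}{(B+1)\rho}>\frac D{D+s}.$$
Then $\vartheta<1$ and $\sigma^2:=D(1-\vartheta)/\vartheta<s$. Put
$$\tau^2=(s-\sigma^2)/2,\qquad b=\lfloor m/(B+1)\rfloor,\qquad d=\lceil n/B\rceil.$$
For large $m$ we have $b<d$. Let $\mathcal V$ be the set of points of $d^{-1}\mathbb Z^d$ with norm at most $2\sqrt d$, so that $\log|\mathcal V|=O(d\log d)$.

*Calibration, for $D<1$.* Since $\theta(D)>0$, the channel output $y$ is not independent of its input $z\sim\mathcal N(0,1)$. Hence some indicator $\chi$ and Hermite polynomial $\mathrm{He}_\ell$, $\ell\ge1$, have $\gamma:=\mathbb E[\mathrm{He}_\ell(z)\chi(y)]\ne0$. For every unit vector $p$,
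$$\mathbb E[\mathrm{He}_\ell(\langle a_l,p\rangle)\chi(y_l)]=\gamma\langle p,x\rangle^\ell .$$
Define $\hat c(p)$ by taking the corresponding average over $b$ reserved measurements, dividing by $\gamma$, clipping to $[(1-D)^{\ell/2},1]$, and taking the $\ell$-th root. By Chebyshev's inequality, $\hat c(p)-\langle p,x\rangle\to0$ in probability, uniformly over fixed unit vectors $p$ with $\langle p,x\rangle\ge\sqrt{1-D}$.

**Table 1: One stage of the proposed algorithm**

**Input:** $A$, $y$, the estimator $F$, and $D,n,s$.

Split the data into folds $(A_j,y_j)$, $j=0,\dots,B$, of $b$ rows each. Reserve fold $0$ for $\hat c$.

**For** $j=1,\dots,B$, using independent randomness:

- Draw a uniformly random $U_j\in\mathbb R^{b\times d}$ with orthonormal rows and a Gaussian $G_j\in\mathbb R^{d\times N}$. Set
$$\Phi_j=U_j^TA_j+(I_d-U_j^TU_j)G_j .$$
- Run $F$ on the first $m'$ measurements outside folds $0$ and $j$, obtaining $\hat x_j$.
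- Set $p_j=\hat x_j/\|\hat x_j\|$ and $\alpha_j=(1-D)/\hat c(p_j)$. With $\zeta_j$ Gaussian, round
$$\alpha_j\Phi_jp_j+\sqrt{1-D-\alpha_j^2}\;\zeta_j$$
to $d^{-1}\mathbb Z^d$ to obtain $w_j$. If $D=1$, $\hat x_j=0$, or the result is outside $\mathcal V$, set $w_j=0$.
- Set $v_j=U_j^Tg(y_j,U_jw_j)$, with $g$ applied entrywise.
- With $\Xi_j,\Xi_j'$ Gaussian, set
$$q_j=w_j+\frac{\sqrt D}{\vartheta}\,v_j+\tau(\Xi_j+\Xi_j').$$

**Output:** The first $n$ rows $(\Phi,q)$ of the stacked pairs $(\Phi_j,q_j)$.

Each block $(\Phi_j,q_j)$ is easy to analyze alone, because $\hat x_j$ is independent of fold $j$. The difficulty is their joint law, since every block depends on every other fold through $F$.

## IV. Performance Analysis

We begin with the limiting error and three lemmas.

**Definition 4.1.** *The levels are the numbers $1,D_1,\dots,D_L$. Participant $i$ is usable at a level $D$ if*
$$D_i<D\quad\text{and}\quad\theta(D)>\rho_i\frac{D}{D+s_i}.$$
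*Let $D^\star$ be the largest level at which no participant is usable.*

No participant is usable at the smallest level, so $D^\star$ exists.

**Lemma 4.1.** *Let $\Xi$ be Gaussian and independent of $(X,X')$. The following standard facts hold.*

*(a) $P(E)\le(\mathrm{KL}(P\|Q)+\log2)/\log(1/Q(E))$.*

*(b) $\mathrm{KL}(X+\tau\Xi\,\|\,X'+\tau\Xi)\le\mathbb E\|X-X'\|^2/(2\tau^2)$.*

*(c) For $0\le f\le1$ and fixed $v,\Delta$,*
$$\mathbb Ef(v+\Delta+\tau\Xi)\le(\mathbb Ef(v+\tau\Xi))^{1/2}e^{\|\Delta\|^2/(2\tau^2)}.$$

*(d) $\mathbb E\,\mathrm{KL}\big((Y\mid X)\,\|\,Q\big)=I(X;Y)+\mathrm{KL}(Y\|Q)$.*

These follow, respectively, from data processing, joint convexity, Cauchy–Schwarz with the Gaussian likelihood ratio, and the chain rule.

The next lemma concerns random maps whose outputs reveal little about any short list of fixed arguments. It shows that the outputs are nearly independent even if each argument is chosen after inspecting all the other maps.

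**Lemma 4.2.** *Let $S_1,\dots,S_B$ be independent, let $\mathcal V$ be a finite set with $\log|\mathcal V|\le H$, and let $M\ge1$ be an integer. Let $\Psi_j(S_j,w)$, $w\in\mathcal V$, be randomized maps that use fresh randomness at each evaluation. Suppose that for every $r\le M^{B-1}$ there is a law $Q_r$ such that*
$$\mathrm{KL}\big((\Psi_j(S_j,w^1),\dots,\Psi_j(S_j,w^r))\,\big\|\,Q_r\big)\le\kappa r\tag{6}$$
*for all $j$ and all fixed $w^1,\dots,w^r\in\mathcal V$. If each $w_j\in\mathcal V$ is a measurable function of $(S_l)_{l\ne j}$, then*
$$\mathrm{KL}\big((\Psi_j(S_j,w_j))_{j\le B}\,\big\|\,Q_1^{\otimes B}\big)\le2^B\Big(\frac HM+\kappa\Big).$$

*Proof.* Put $C_k=(2^k-1)(H/M+\kappa)$. We prove the following claim by induction on $k\le B$. Let $r\le M^{B-k}$. For $j\le k$, let $V_j\in\mathcal V^r$ be any function of $(S_l)_{l\le k,\,l\ne j}$, and let $Y_j$ list the evaluations of $\Psi_j(S_j,\cdot)$ at the entries of $V_j$. Then
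$$\mathrm{KL}(Y_{\le k}\|Q_r^{\otimes k})\le rC_k.\tag{7}$$
The lemma is the case $k=B$, $r=1$. The case $k=1$ follows from (6).

Let $k\ge2$. Conditioning on $S_k$, applying the induction hypothesis, and using Lemma 4.1(d) gives
$$\mathrm{KL}(Y_{<k}\|Q_r^{\otimes(k-1)})\le rC_{k-1}.\tag{8}$$

Now draw independent copies $S_k^1,\dots,S_k^M$, keeping one copy of $S_1,\dots,S_{k-1}$. Let $Y^i_{<k}$ be the outputs of the first $k-1$ maps when $S_k^i$ replaces $S_k$. Given all the copies, these outputs form a system of $k-1$ maps with $Mr$ arguments each. The induction hypothesis applies to it, and its reference law does not depend on the copies. By Lemma 4.1(d),
$$I\big((S_k^i)_i\,;(Y_{<k}^i)_i\big)\le MrC_{k-1}.$$

The list $V_k$ does not depend on $S_k$, so it is the same for all copies. Its entropy is at most $rH$. Hence
$$I\big((S_k^i)_i\,;(Y_{<k}^i)_i,V_k\big)\le MrC_{k-1}+rH.$$
Since the copies are independent, the left side is at least $\sum_iI(S_k^i;Y_{<k}^i,V_k)$. These $M$ terms are equal, so
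$$I(S_k;Y_{<k},V_k)\le rC_{k-1}+rH/M.\tag{9}$$

Given $V_k$, the list $Y_k$ is a function of $S_k$ and fresh randomness. Also, $V_k$ is independent of $S_k$. Data processing, (6) and (9) therefore give
$$\begin{aligned}
\mathbb E\,\mathrm{KL}\big((Y_k\mid Y_{<k})\|Q_r\big)
&\le\mathbb E\,\mathrm{KL}\big((Y_k\mid Y_{<k},V_k)\|Q_r\big)\\
&=I(Y_k;Y_{<k}\mid V_k)+\mathbb E\,\mathrm{KL}\big((Y_k\mid V_k)\|Q_r\big)\\
&\le r(C_{k-1}+H/M+\kappa).
\end{aligned}$$
Adding (8) proves (7), because $C_k=2C_{k-1}+H/M+\kappa$. ■

For the maps in Table 1, hypothesis (6) follows from rotational symmetry.

**Lemma 4.3.** *Fix $u\in\mathbb R^d$. Let $S=(U,y)$, where $U\in\mathbb R^{b\times d}$ is uniformly random with orthonormal rows and $y$ is the channel output for the input $Uu$.*

*For $w\in\mathbb R^d$, let $\psi(w)$ be the normalized component of $U^Tg(y,Uw)$ orthogonal to $u$ and $w$. If this component vanishes, use a fresh uniform unit vector orthogonal to both. Put*
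$$\Psi(S,w)=\sigma\sqrt d\,\psi(w)+\tau\Xi,$$
*with a fresh Gaussian $\Xi$. For $2r+1\le d$ there is a law $Q_r$, depending only on $d,r,\sigma,\tau$, such that*
$$\mathrm{KL}\big((\Psi(S,w^i))_{i\le r}\,\|\,Q_r\big)\le Cr^3\log d$$
*for all fixed $w^1,\dots,w^r$. Here $C$ depends only on $\sigma/\tau$, and $Q_1=\mathcal N(0,(\sigma^2+\tau^2)I_d)$.*

*Proof.* Let $E=\mathrm{span}(u,w^1,\dots,w^r)$, and let $X$ have columns $\psi(w^i)$. If an orthogonal map $R$ fixes $E$ pointwise, then $(UR^T,y)$ has the law of $(U,y)$. Thus $RX$ has the law of $X$.

The same argument for one column shows that $\psi(w^i)$ is uniform on the unit sphere of $\mathrm{span}(u,w^i)^\perp$. Splitting $X=X_E+X_\perp$ along $E$ and $E^\perp$, we get
$$d\,\mathbb E\|X_E\|^2\le dr^2/(d-2)\le3r^2.$$

Put $\Gamma=(X_\perp^TX_\perp)^{1/2}$. Its columns have norm at most one. By invariance, we may write $X_\perp=O\Gamma$, where $O$ is a uniform orthonormal $r$-frame in $E^\perp$, independent of $\Gamma$. Realize $O$ as the polar factor of $G_\perp$, the projection onto $E^\perp$ of a Gaussian $G\in\mathbb R^{d\times r}$ independent of $\Gamma$. Then $\mathbb E\|G-G_\perp\|^2\le r(r+1)$, and
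$$\mathbb E\|G_\perp-\sqrt d\,O\|^2\le d^{-1}\mathbb E\|G_\perp^TG_\perp-dI_r\|^2\le2r(r+1).$$

Round the entries of $\Gamma$ to multiples of $1/d$, obtaining $\Lambda$. Since $\|\Gamma\|^2\le r$ and $\mathbb E\|G(\Gamma-\Lambda)\|^2\le r^2/d$, we have
$$\mathbb E\|\sqrt d\,X-G\Lambda\|^2=O(r^3).$$
By Lemma 4.1(b), the outputs have relative entropy $O(r^3)$ with respect to the law of $\sigma G\Lambda+\tau\Xi$.

Let $Q_r$ be the uniform mixture of the laws of $\sigma G\Lambda_0+\tau\Xi$ over all $(2d+1)^{r^2}$ grid matrices $\Lambda_0$ with entries in $[-1,1]$. As $\Lambda$ is independent of $G$, the law of $\sigma G\Lambda+\tau\Xi$ is at most $(2d+1)^{r^2}Q_r$. Changing the reference to $Q_r$ thus adds at most $r^2\log(2d+1)$.

For $r=1$ we have $X_E=0$ and $\Gamma=1$, so no mixture is needed. ■

**Theorem 4.1.** *Assume the setting of Section III, including (4), and suppose that $F$ has squared error at most $D$ w.h.p. Let $f_m$ be measurable functions with values in $[0,1]$, possibly depending on $x$. Suppose that for some $c>0$ and all large $m$,*
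$$\mathbb Ef_m(\Phi^\circ,\Phi^\circ x+\sqrt s\,e)\le e^{-cm},$$
*where $\Phi^\circ\in\mathbb R^{n\times N}$ and the vector $e$ are independent and Gaussian. Then the output of Table 1 satisfies $\mathbb Ef_m(\Phi,q)\to0$.*

*Proof.* Given $U_j$, the matrix $\Phi_j$ is Gaussian. Hence the $\Phi_j$ are independent Gaussian matrices, independent of the $U_j$. Moreover $A_j=U_j\Phi_j$. Put $u_j=\Phi_jx$.

*Step 1: one block.* We drop the index $j$. Error terms in this step hold in probability.

If $D<1$, then $\|\hat x-x\|^2\le D$ implies $\langle p,x\rangle\ge\sqrt{1-D}$. Fold $0$ is independent of $p$, so $\alpha\langle p,x\rangle=1-D+o(1)$.

Condition on $(p,\alpha)$, which is independent of this fold and of $U,G,\zeta$. Before rounding, the coordinate pairs of $(u,w)$ are i.i.d. centered Gaussian, with variances $1$ and $1-D$ and covariance $1-D+o(1)$. The same is true of $(Uu,Uw)$, and $y$ is the channel output for $Uu$. Keeping $(Uu,y)$ fixed, we can make the covariance exactly $1-D$ by changing $Uw$ by $o(\sqrt d)$. Rounding changes $w$ by at most $d^{-1/2}$, and the result lies in $\mathcal V$ w.h.p.

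Put $h=u-w$. The law of large numbers, the Lipschitz property of $g$, (5) and $b\theta_1/d\to\vartheta$ give
$$\frac{\|w\|^2}d\to1-D,\qquad\frac{\|h\|^2}d\to D,\qquad\frac{\langle w,h\rangle}d\to0,$$
$$\frac{\langle v,w\rangle}d\to0,\qquad\frac{\langle v,h\rangle}d\to\vartheta\sqrt D,\qquad\frac{\|v\|^2}d\to\vartheta.$$
These limits also hold for $D=1$, where $w=0$.

The projection of $v$ onto $\mathrm{span}(u,w)$ is therefore $(\vartheta/\sqrt D)h$, up to a vector of norm $o(\sqrt d)$. Its orthogonal component has squared norm $d\vartheta(1-\vartheta)+o(d)$. Substituting in Table 1,
$$q_j=u_j+Y_j+\Delta_j+\tau\Xi_j',\qquad\|\Delta_j\|^2=o(d).\tag{10}$$
Here $Y_j=\Psi_j(S_j,w_j)$ is the map of Lemma 4.3 with $u=u_j$ and $S_j=(U_j,y_j)$. The vectors $\Xi_j'$ are independent of all the other terms.

*Step 2: all blocks jointly.* Condition on all $\Phi_j$ and $\zeta_j$, on fold $0$, and on the random seeds of $F$. The $S_j$ are then independent, with the laws in Lemma 4.3. Fold $l$ equals $(U_l\Phi_l,y_l)$, so $w_j$ is a function of $(S_l)_{l\ne j}$.

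Apply Lemma 4.2 with $M=\lfloor d^{1/(2B)}\rfloor$ and $H=O(d\log d)$. Lemma 4.3 supplies $\kappa=CM^{2B-2}\log d$. The conditional relative entropy of $Y=(Y_j)_j$ from $\mathcal N(0,(\sigma^2+\tau^2)I_{Bd})$ is thus
$$O\big(d^{1-1/(2B)}\log d\big)=o(m),\tag{11}$$
uniformly in the conditioning.

*Step 3: transfer of the guarantee.* Let $\Phi$ now include all $Bd$ rows, with $f_m$ ignoring the surplus. Define
$$\bar f(\Phi,Y)=\mathbb E_{\Xi'}f_m(\Phi,\Phi x+Y+\tau\Xi').$$
If $Y$ had its reference law and were independent of $\Phi$, the total noise variance would be $\sigma^2+2\tau^2=s$. By Markov's inequality, the event $\{\bar f>e^{-cm/2}\}$ would then have probability at most $e^{-cm/2}$. By (11) and Lemma 4.1(a), its actual probability tends to zero.

Outside this event, (10) and Lemma 4.1(c) give
$$\mathbb E_{\Xi'}f_m(\Phi,q)\le\exp\Big(-\frac{cm}4+\frac{\sum_j\|\Delta_j\|^2}{2\tau^2}\Big).$$
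The right side tends to zero in probability. Since $f_m\le1$, the theorem follows. ■

The theorem needs exponential reliability only from the next participant. The preceding estimator need only succeed w.h.p., so the stages compose.

**Theorem 4.2.** *In the model of Section II, there is a black-box scheme such that, for every sequence of unit signals at which the participants satisfy (3),*
$$\|\hat x-x\|^2\le D^\star\quad\text{w.h.p.}$$
*Its number of calls is bounded independently of $m$ and $N$. Its remaining work is polynomial in $m$ and $N$, counting arithmetic, Gaussian sampling and evaluation of fixed scalar functions as unit operations.*

*Proof.* Start at the level $\delta_0=1$. While $\delta_{t-1}>D^\star$, some participant $i_t$ is usable at $\delta_{t-1}$. Put $\delta_t=D_{i_t}$. The levels decrease strictly, so $\delta_T\le D^\star$ for some $T\le L$.

Choose $\eta\in(0,1/L)$ so small that
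$$(1-L\eta)\,\theta(\delta_{t-1})>\rho_{i_t}\frac{\delta_{t-1}}{\delta_{t-1}+s_{i_t}},\qquad1\le t\le T.$$
Put $m_t=\lfloor(1-(T-t)\eta)m\rfloor$, and let $F_0=0$, which has squared error $1$.

Define $F_t$ on $m_t$ measurements as follows. It runs Table 1 with $F=F_{t-1}$ and $(D,n,s)=(\delta_{t-1},n_{i_t},s_{i_t})$, and returns $\mathrm{Algo}_{i_t}(\Phi,q)$. The hypotheses of Section III hold with $(m_{t-1},m_t)$ in place of $(m',m)$.

Apply Theorem 4.1, taking as test function the probability that this participant has squared error above $\delta_t$ on a given input. By induction, $F_t$ has squared error at most $\delta_t$ w.h.p. The scheme is $F_T$. Each stage calls its predecessor a fixed number of times, which gives the cost bounds. ■

**Theorem 4.3.** *In the model of Section II, suppose that $N/m\to\infty$, that $D^\star>0$, and that*
$$\theta(D^\star)\ne\rho_i\frac{D^\star}{D^\star+s_i}\quad\text{whenever }D_i<D^\star.$$
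*Then there are $c_0>0$, a random unit signal $x$ independent of $A$, and participants depending on $x$ that satisfy (3) at every realization of $x$, such that the following holds. Every black-box scheme making at most $e^{c_0m}$ calls, even with unlimited computation, has*
$$\|\hat x-x\|^2\ge D^\star-o(1)\quad\text{w.h.p.}$$

*Proof.* Write $D=D^\star$, $\theta=\theta(D)$ and $N'=N-1$. Identify $\mathbb R^{N'}$ with the last $N'$ coordinates. Let
$$x_0=(\sqrt{1-D},0,\dots,0),\qquad x=x_0+\sqrt D\,h,$$
with $h$ uniform on the unit sphere of $\mathbb R^{N'}$. No participant is usable at $D$ and there is no tie. So we can choose $t>\sqrt\theta$ with $t^2<\rho_iD/(D+s_i)$ whenever $D_i<D$.

*The participants.* If $D_i\ge D$, participant $i$ always returns $x_0$, which satisfies (3). Otherwise, on input $(\Phi,q)$, it forms the vector $a$ of the last $N'$ coordinates of $\Phi^T(q-\Phi x_0)$. It returns $x$ if
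$$\langle a,h\rangle>t\sqrt{m/N'}\,\|a\|,\tag{12}$$
and $x_0$ if not.

For an input as in (3), put $r=q-\Phi x_0=\sqrt D\,\Phi h+\sqrt{s_i}\,e$. Then $\langle a,h\rangle=\langle\Phi h,r\rangle$. The component of $a$ orthogonal to $h$ is $\|r\|$ times an independent Gaussian vector of dimension $N'-1$. Up to arbitrarily small relative errors, and except with exponentially small probability,
$$\langle a,h\rangle\approx n_i\sqrt D,\qquad\|r\|^2\approx n_i(D+s_i),\qquad\|a\|^2\approx n_i(D+s_i)N'.$$
The last relation uses $n_i=o(N')$. By the choice of $t$, these imply (12), so (3) holds.

*The scheme.* Fix its random seed, and consider the run in which every call is answered by $x_0$. The nonzero vectors $a$ arising in this run are functions of $(A,y)$. Normalize them and list them. Add to the list the normalized last $N'$ coordinates of the output, if nonzero. We claim that w.h.p. no listed vector satisfies (12).

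Given the claim, the actual run coincides with this one. The bound on the direction of the output then gives $\|\hat x-x\|^2\ge D(1-t^2m/N')$, as required.

To prove the claim, fix $\varepsilon>0$ with $\sqrt\theta+4\varepsilon<t$. Let $A'$ be the last $N'$ columns of $A$, and put $\omega=Ax_0$ and $\xi=A'h$. W.h.p., all singular values of $A'$ are $(1+o(1))\sqrt{N'}$ and $\|\xi\|^2\le2m$. Call this event $\mathcal E$. For a listed vector $a$,
$$\langle a,h\rangle=\langle c_a,\xi\rangle+\langle a,h_0\rangle,\qquad c_a=(A'A'^T)^{-1}A'a,\tag{13}$$
where $h_0$ is the projection of $h$ onto $\ker A'$. On $\mathcal E$, $\|c_a\|\le(1+o(1))/\sqrt{N'}$.

Given $(A,\xi,y)$, the vector $h_0$ is uniform on a sphere of radius at most one in dimension $N'-m$. For large $m$, the second term of (13) therefore exceeds $\varepsilon\sqrt{m/N'}$ with probability at most $e^{-\varepsilon^2m/4}$.

For the first term, consider the *product model* in which $\xi$ is Gaussian and independent of $A$, and $y$ is the channel output for $\omega+\sqrt D\,\xi$. Put $\bar\xi_l=\xi_l\mathbf 1\{|\xi_l|\le R\}$, where $R$ is fixed so that $\mathbb E(\xi_l-\bar\xi_l)^2\le\varepsilon^2/4$. Put $\mu_l=\mathbb E[\bar\xi_l\mid\omega_l,y_l]$, so that $(\mathbb E\mu_l^2)^{1/2}\le\sqrt\theta+\varepsilon/2$.

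For any unit vector $v=v(A,y)$, except with probability $e^{-c_1m}$,
$$\|\xi-\bar\xi\|\le\varepsilon\sqrt m,\qquad\|\mu\|\le(\sqrt\theta+\varepsilon)\sqrt m,\qquad\langle v,\bar\xi-\mu\rangle\le\varepsilon\sqrt m.$$
Here $c_1>0$ does not depend on $v$. The first bound is Bernstein's inequality and the second is Hoeffding's. The third is Hoeffding's inequality given $(A,y)$, when the $\bar\xi_l$ are independent. Together they give
$$\langle v,\xi\rangle\le(\sqrt\theta+3\varepsilon)\sqrt m.\tag{14}$$

In the true model, given $A$, the vector $z=(A'A'^T)^{-1/2}\xi$ is distributed as $m$ coordinates of a uniform unit vector. Its density is
$$\frac{\Gamma(N'/2)}{\pi^{m/2}\,\Gamma((N'-m)/2)}(1-\|z\|^2)_+^{(N'-m-2)/2}\le\Big(\frac{N'}{2\pi}\Big)^{m/2}e^{-(N'-m-2)\|z\|^2/2}.$$
On $\mathcal E$, the true law of $(A,\xi,y)$ consequently has density at most $e^{o(m)}$ relative to the product model. So (14) fails on $\mathcal E$ with probability at most $e^{-c_1m+o(m)}$.

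Take $c_0<\min(c_1,\varepsilon^2/4)$, apply (14) to the direction of each nonzero $c_a$, and take a union bound over the list. By (13), w.h.p. every listed vector has
$$\langle a,h\rangle\le(\sqrt\theta+4\varepsilon+o(1))\sqrt{m/N'}.$$
This proves the claim. ■

**Corollary 4.1.** *Let $n/m\to\rho\in[1,\infty)$ and fix $S>0$. Suppose that for every $s\in(0,1/S]$ an algorithm with specification $(n,s,Ss)$ is available. Put $k=nS/(1+S)$, so that $S=k/(n-k)$. Then squared error $D\in(0,1)$ is attained w.h.p., with a bounded number of calls, whenever*
$$\inf_{D\le\delta\le1}\theta(\delta)>\lim k/m.\tag{15}$$

*Proof.* For $\lambda\in(0,1)$, enrol the specifications $(n,\lambda^t/S,\lambda^t)$ for $t=1,2,\dots$, stopping once $\lambda^t\le D$. The $t$-th is usable at level $\lambda^{t-1}$ if $\theta(\lambda^{t-1})>\rho S/(S+\lambda)$. By (15), this holds for all these $t$ when $\lambda$ is close enough to one. Apply Theorem 4.2. ■

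**Remark 4.1.** *The results give fixed accuracy as $m\to\infty$, and exact recovery is not claimed. The number of calls can be exponential in the number of stages. Theorem 4.3 uses dense signals and artificial participants. It limits what can be deduced from the specifications, and is not a hardness result for sparse recovery.*

## V. Examples

The following examples are analytical. No simulations are reported.

*1) The participants of CCCSA.* The algorithms in [1] satisfy
$$\|x^{t+1}-x\|\le\alpha\|x^t-x\|+\beta\|e\|$$
with fixed $\alpha<1$ under a restricted isometry condition of order $O(K)$. For $n\ge CK\log(eN/K)$, the matrix $\Phi/\sqrt n$ meets such a condition except with probability $e^{-cn}$ [4, Ch. 9]. After enough iterations, these algorithms satisfy the hypothesis of Corollary 4.1 at $K$-sparse signals, for any $S>\beta^2/(1-\alpha)^2$.

*2) Strict gain from fusion.* Let $y=Ax$, so that $\theta\equiv1$. Take arbitrary $\rho_i>2$, and set
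$$s_i=\rho_i2^{1-i},\qquad D_i=2^{-i}.$$
Every participant asks for more than twice the available measurements. Participant $i$ is usable at level $2^{1-i}$, since $\rho_i/(1+\rho_i)<1$. Fusion therefore attains squared error $2^{-L}$.

For $i\ge2$ we have $\rho_i/(1+s_i)>1$. If $N/m\to\infty$, Theorem 4.3 shows that participant $i$ alone guarantees no improvement on the zero estimate, even with subexponentially many calls. Participant $1$ alone guarantees only $1/2$.

*3) Noise sensitivity.* For additive Gaussian noise of variance $\nu$ and $\lim k/m<1$, condition (15) reads
$$D>\nu\lim\frac{k}{m-k}.$$
Thus an exponentially reliable guarantee with sensitivity $k/(n-k)$ at $n$ rows gives sensitivity arbitrarily close to $k/(m-k)$ at $m\le n$ rows, for each fixed $\nu>0$. For $\nu=0$ it gives any fixed accuracy. The relation found for the Lasso in [5], [6] is therefore attainable from any such algorithm, and polynomial running time is preserved.

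*4) One-bit measurements.* Let $y=\mathrm{sign}(Ax)$. Write $\varphi$ and $P$ for the standard normal density and distribution function. Then
$$\theta(\delta)=\mathbb E\frac{\varphi(Z)^2}{P(Z)(1-P(Z))},\qquad Z\sim\mathcal N\Big(0,\frac{1-\delta}\delta\Big).$$
This is positive and continuous on $(0,1]$. As $\delta\to0$, dominated convergence gives $\theta(\delta)\sim\kappa_0\sqrt\delta$, where
$$\kappa_0=\frac1{\sqrt{2\pi}}\int_{\mathbb R}\frac{\varphi^2}{P(1-P)}\approx0.72.$$
For every $\varepsilon>0$ and sufficiently small $\lim k/m>0$, Corollary 4.1 yields
$$\|\hat x-x\|\le\frac{1+\varepsilon}{\kappa_0}\cdot\frac km\quad\text{w.h.p.}$$

One admissible participant is least squares over the $\ell_1$ ball of known radius $\|x\|_1$. Let $k_0$ be the mean squared distance from a Gaussian vector to the cone generated by $\partial\|x\|_1$. For $K$-sparse $x$, $k_0\le2K\log(N/K)+O(K)$ [20]. If $k_0/n$ has a limit in $(0,1)$, this decoder has squared error at most $(1+\varepsilon)sk_0/(n-k_0)$, except with exponentially small probability [6]. So $k/k_0$ can be taken arbitrarily close to one.

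Applying the Lasso directly to the signs gives an error bound of order $\sqrt{k/m}$ [21]. The order $K/m$, up to logarithms, is known for binary iterative hard thresholding, with a uniform guarantee [22]. Here the order $k/m$ follows from any linear decoder covered by Corollary 4.1. The constant $1/\kappa_0\approx1.39$ is the one predicted for Bayes-optimal learning of an unstructured $k$-dimensional halfspace [23].

## VI. Conclusion

For Gaussian matrices and exponentially reliable participants needing proportionally at least as many rows as are available, a participant can be run as soon as the current error satisfies (1). Reusing the same data across a fixed number of participants costs an arbitrarily small fraction of the measurements. When $N/m\to\infty$ and there is no tie, the resulting error is optimal among black-box schemes making subexponentially many calls. The corresponding limits for non-Gaussian matrices, and for participants with fewer rows than the data, are not settled here.
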